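# Nonlinear Convex Cone Programming without Cone-Convexity: Accelerated Rates and Lower Bounds under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order theory for nonlinear convex cone programming normally requires a cone-convex constraint mapping. We require only that the feasible set be convex. The objective is convex and Lipschitz. The constraint mapping and its Jacobian are Lipschitz, the constraint satisfies a linear error bound, and a feasible point is given. We construct a randomized accelerated primal-dual method that reaches expected global error $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ Jacobian evaluations, or with $\tilde O(\varepsilon^{-5/4})$ Jacobian-vector products, in expectation. For linear objectives in high dimension, the number of Jacobian evaluations is optimal up to logarithmic factors. The optimal count contains an additive term $(\kappa BD)^{2/3}$ caused by the loss of cone-convexity. Here $\kappa$ is the error bound constant, $B$ is the Lipschitz constant of the Jacobian, and $D$ is the initial distance to a solution. The number of products is shown to be optimal, up to logarithms, for accuracies above an explicit threshold. Its optimality below that threshold remains open.

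## 1 Introduction

We study the problem
$$
\text{(P):}\qquad \min_{u\in\mathbf R^n}\ f(u)=G(u)+J(u)\quad\text{s.t.}\quad \Theta(u)\in-\mathbf C .
$$
Here $G$ and $J$ are convex, $G$ and $\Theta:\mathbf R^n\to\mathbf R^m$ are smooth, and $\mathbf C$ is a closed convex cone with dual cone $\mathbf C^*$. We assume that the feasible set $\mathbf F=\Theta^{-1}(-\mathbf C)$ is convex. We do not assume that $\Theta$ is $\mathbf C$-convex, which would mean that $\langle p,\Theta(\cdot)\rangle$ is convex for every $p\in\mathbf C^*$.

### 1.1 Earlier work on this problem and motivation

Zhao and Zhu [1] extended the auxiliary problem principle of Cohen and Zhu [2] to a primal-dual method, VAPP, with rate $O(1/t)$. Their analysis rests on $\mathbf C$-convexity. They point out that this property is hard to check, and they verify it for several structured mappings.

However, $\mathbf C$-convexity depends on how the feasible set is described. Consider minimizing $u_1+u_2$ over $[0,2]^2$ subject to $1-u_1u_2\le0$. This problem is convex, with solution $(1,1)$ and multiplier $1$. At that multiplier the Lagrangian equals $2-(u_1-1)(u_2-1)$, so it has no saddle point. The usual primal-dual estimates are therefore unavailable.

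This raises three questions.

1. Does convexity of the feasible set suffice for accelerated global convergence?
2. What can be achieved with iterations as cheap as those of VAPP?
3. Is a convex program provably harder when its description is not $\mathbf C$-convex?

### 1.2 Related work

Three lines of work are relevant.

The first concerns convex programs without a convex representation. Lasserre [3,4] showed that, under Slater and nondegeneracy conditions, the KKT conditions characterize optimality and the logarithmic barrier method remains valid. Dutta and Lalitha [5] treated nonsmooth constraints. These are the closest antecedents of our setting. They give no complexity bounds.

The second gives rates under a convex description. Besides [1], see Hamedani and Aybat [6] and Aybat and Wang [7]. Zhang and Lan [8] use $O(\varepsilon^{-1/2})$ Jacobian evaluations and $O(\varepsilon^{-1})$ matrix-vector products for convex inequalities. Lezane, Langer and Koolen [9] study acceleration for couplings that include matrix-convex mappings.

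The third treats nonconvex problems. The prox-linear method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ linearizations or $\tilde O(\varepsilon^{-3})$ products; see Drusvyatskiy and Paquette [10]. Its inertial variant accelerates when the scalarizations of the inner mapping are convex, which is the hypothesis we drop. Fatkhullin et al. [11] obtain global rates when the problem becomes convex after a change of variables, a different assumption.

We borrow several tools. Accelerated proximal and stochastic steps go back to Güler [12] and Lan [13]. The unbiased estimator is of the Rhee–Glynn type [14], and Asi et al. [15] applied such estimators to Moreau envelopes. Our correction steps resemble Polyak's feasibility steps [16]. The exponent $2/3$ also occurs for ball optimization oracles [17]. The lower bound combines a Nemirovski–Yudin staircase [18], random rotations with radial truncation [19], and long paths between successive pieces, as in [20].

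### 1.3 Contributions and organization

All results are under Assumption 1 below, which includes an error bound and a feasible starting point.

1. We give a method that needs $\tilde O(\varepsilon^{-1/2})$ Jacobian evaluations or $\tilde O(\varepsilon^{-5/4})$ VAPP-type iterations, for every closed convex cone (Theorem 1).
2. We prove high-dimensional lower bounds for all randomized methods (Theorem 2). For linear objectives they match the first upper bound up to logarithms. They match the second above an explicit accuracy threshold.
3. We deduce that the $O(1/t)$ estimate of VAPP, with its dependence on the problem constants, cannot hold for any method on this larger class (Corollary 1).

The main difficulty is that derivatives of $\Theta$ are reliable only in a thin tube around $\mathbf F$, and accelerated steps leave this tube. We show that each exit yields a deep cut for the momentum point, so exits are rare.

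Section 2 fixes the setting. Section 3 presents the method, and Section 4 the lower bounds. Section 5 discusses the assumptions. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions and oracles

All norms are Euclidean unless marked otherwise. Put $V(u)=\operatorname{dist}(\Theta(u),-\mathbf C)$.

**Assumption 1.**

- (H₁) $G$ and $J$ are finite and convex, $\nabla G$ is $B_G$-Lipschitz, and $f$ is $g$-Lipschitz with $g>0$.
- (H₂) $\|\nabla\Theta(u)\|\le\tau$ for all $u$, and $\nabla\Theta$ is $B$-Lipschitz in the operator norm.
- (H₃) $\mathbf F$ is convex.
- (H₄) $\operatorname{dist}(u,\mathbf F)\le\kappa V(u)$ for all $u$.
- (H₅) A point $u^0\in\mathbf F$ is given, and some solution $u^*$ satisfies $\|u^0-u^*\|\le D$.

The constants are known. We take $\kappa\tau\ge1$, which is automatic unless $\mathbf F=\mathbf R^n$. With $f^*=f(u^*)$, define
$$
M=2\kappa g,\qquad \operatorname{err}(u)=f(u)-f^*+MV(u).
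$$
Since $f(u)-f^*\ge-g\operatorname{dist}(u,\mathbf F)\ge-\kappa gV(u)$, we have
$$
|f(u)-f^*|\le\operatorname{err}(u),\qquad g\operatorname{dist}(u,\mathbf F)\le\kappa gV(u)\le\operatorname{err}(u).
$$
Thus $\operatorname{err}$ controls both suboptimality and infeasibility.

A method knows $J$ and $\mathbf C$. It accesses $G$ and $\Theta$ in one of two ways.

- A **Jacobian call** at $u$ returns $G(u)$, $\nabla G(u)$, $\Theta(u)$ and $\nabla\Theta(u)$.
- A **product call** at $(u,h,p)$ returns $G(u)$, $\nabla G(u)$, $\Theta(u)$, $\nabla\Theta(u)h$ and $\nabla\Theta(u)^\top p$.

### 2.2 Exactness of the proximal penalty problem

Fix $L>0$ with $L\ge2(B_G+MB)$, and put $r=g/L$. Let $\mathbf P=\{p\in\mathbf C^*:\|p\|\le M\}$. For $\phi\in\{f,0\}$ and a center $y$, define
$$
\mathcal L(u,p)=\phi(u)+\langle p,\Theta(u)\rangle+\tfrac L2\|u-y\|^2,
$$
$$
\mathcal P_{\phi,y}(u)=\max_{p\in\mathbf P}\mathcal L(u,p)=\phi(u)+MV(u)+\tfrac L2\|u-y\|^2 .
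$$
For $p\in\mathbf P$, the function $\mathcal L(\cdot,p)$ is $L/2$-strongly convex. Hence so is $\mathcal P_{\phi,y}$. Denote its minimizer by $x_\phi(y)$.

**Lemma 1 (Exactness in a tube).** If $\operatorname{dist}(y,\mathbf F)\le r$, then
$$
x_\phi(y)=\arg\min_{u\in\mathbf F}\ \phi(u)+\tfrac L2\|u-y\|^2 .
$$

*Proof.* Let $\hat x$ be the constrained minimizer. There is $s\in\partial\phi(\hat x)$ such that $\nu=L(y-\hat x)-s$ is normal to $\mathbf F$ at $\hat x$. Thus $\hat x$ is the projection of $y-s/L$ onto $\mathbf F$, and
$$
\|\nu\|=L\operatorname{dist}(y-s/L,\mathbf F)\le Lr+g=2g.
$$
For every $u$ it follows that $\langle\nu,u-\hat x\rangle\le2g\operatorname{dist}(u,\mathbf F)\le MV(u)$. Therefore
$$
\mathcal P_{\phi,y}(u)\ge\phi(u)+\langle\nu,u-\hat x\rangle+\tfrac L2\|u-y\|^2 .
$$
The right side is minimized at $\hat x$, where equality holds. ∎

Consider the Moreau envelope
$$
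\Psi(y)=\min_{u\in\mathbf F}\ f(u)+\tfrac L2\|u-y\|^2 .
$$
It is convex, has an $L$-Lipschitz gradient, and satisfies $\min\Psi=\Psi(u^*)=f^*$. Inside the tube, Lemma 1 gives $\nabla\Psi(y)=L(y-x_f(y))$, and $x_0(y)$ is the projection of $y$ onto $\mathbf F$.

## 3 An accelerated method for (P)

### 3.1 Solution of the proximal subproblem

We give one inner scheme for each oracle. When $\phi=0$, replace $G$ and $J$ by zero. Both schemes start at $w^0=y$.

**Product calls.** We adapt the scheme VAPP-SM of [1]. Let $\Pi_M$ be the projection onto $\mathbf P$, and set
$$
p^0=0,\qquad \gamma_i=\frac{L(i+10)}{8\tau^2},\qquad \alpha_i=\frac{L(i+11)}4 .
$$
Iterate
$$
\begin{aligned}
q^i&=\Pi_M\big(p^i+\gamma_i\Theta(w^i)\big),\\
w^{i+1}&=\arg\min_u\ J(u)+\big\langle\nabla G(w^i)+\nabla\Theta(w^i)^\top q^i+L(w^i-y),\,u\big\rangle+\tfrac{\alpha_i}2\|u-w^i\|^2,\\
p^{i+1}&=\Pi_M\big(p^i+\gamma_i\Theta(w^{i+1})\big).
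\end{aligned}
$$
Put $x^j_\phi(y)=\sum_{i<j}\gamma_iw^{i+1}\big/\sum_{i<j}\gamma_i$.

**Jacobian calls.** Let $\ell_i$ be $\mathcal P_{\phi,y}$ with $G$ and $\Theta$ linearized at $w^i$. Take the strongly convex prox-linear step
$$
w^{i+1}=\arg\min_u\ \ell_i(u)+\tfrac L4\|u-w^i\|^2,
$$
and put $x_\phi^j(y)=w^{1+\lceil5\ln j\rceil}$.

**Lemma 2 (Accuracy of the inner schemes).** For every $y$ and every integer $j\ge1$, both schemes satisfy
$$
\mathcal P_{\phi,y}(x_\phi^j(y))-\min\mathcal P_{\phi,y}\le\frac{100\tau^2M^2}{Lj^2},\qquad
\|x^j_\phi(y)-x_\phi(y)\|\le\frac{20\tau M}{Lj}.
$$
They use $O(j)$ product calls and $O(\log 2j)$ Jacobian calls, respectively.

*Proof.* See Appendix A₁. ∎

Given $0<\varepsilon\le gD$, we now fix
$$
L=2(B_G+MB)+\frac{\varepsilon}{D^2},\qquad T_1=D\sqrt{\frac L\varepsilon},\qquad T_2=\Big(\frac{LD}g\Big)^{2/3},
$$
$$
T=\lceil4\max\{T_1,T_2\}\rceil,\qquad \delta=\frac D{T^{3/2}},\qquad j_0=\Big\lceil\frac{20\tau M}{L\delta}\Big\rceil .
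$$
Then $T\ge4$ and $\delta\le r/8$. The point $x_\phi^{j_0}(y)$ lies within $\delta$ of $x_\phi(y)$, and its objective gap is at most $L\delta^2/4$.

To remove the bias of this point, draw an integer $I\ge1$ with $\Pr(I=i)=\pi_i=2\cdot3^{-i}$, and set
$$
X_\phi(y)=x_\phi^{j_0}(y)+\pi_I^{-1}\big(x_\phi^{2^Ij_0}(y)-x_\phi^{2^{I-1}j_0}(y)\big).
$$

**Lemma 3 (Unbiased proximal points).** We have
$$
\mathbb E X_\phi(y)=x_\phi(y),\qquad \mathbb E\|X_\phi(y)-x_\phi(y)\|^2\le14\delta^2 .
$$
The expected cost is $O(j_0)$ product calls or $O(\log2j_0)$ Jacobian calls.

*Proof.* By Lemma 2, the $i$-th difference has norm at most $3\delta2^{-i}$. The expectation is therefore an absolutely convergent telescoping sum with value $x_\phi(y)$. The variance is at most $\sum_i9\delta^24^{-i}/\pi_i=13.5\,\delta^2$. The cost bounds follow from $\mathbb E2^I=4$ and $\mathbb EI=3/2$. ∎

We say that $y$ is **accepted** if $\mathcal P_{0,y}(x_0^{j_0}(y))\le Lr^2/2$, and **rejected** otherwise.

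**Lemma 4 (Test for the tube).** An accepted point satisfies $\operatorname{dist}(y,\mathbf F)\le r$. A rejected point satisfies $\operatorname{dist}(y,\mathbf F)>r-\delta$.

*Proof.* Write $s=\operatorname{dist}(y,\mathbf F)$. The tested value is at most $Ls^2/2+L\delta^2/4\le L(s+\delta)^2/2$. This proves the second assertion. By (H₄), the tested value is at least
$$
\min_{t\ge0}\ \big[2g(s-t)_++\tfrac L2t^2\big]\ \ge\ \tfrac L2\min\{s,2r\}^2 .
$$
This proves the first. ∎

### 3.2 The scheme and its convergence rate

Let $\bar k=\lceil2T\ln T\rceil$ and $A_k=(1-1/T)^{\bar k-k}\,T^2/L$. Let $\Pi_D$ be the projection onto the ball of radius $D$ about $u^0$.

---

**Accelerated VAPP for (P)**

Initialize $x=z=u^0$ and $k=0$. While $k<\bar k$, set $y=x+(z-x)/T$ and take one of two steps.

- **Main step, if $y$ is accepted.** Set
$$
x\leftarrow x_f^{j_0}(y),\qquad z\leftarrow\Pi_D\Big(z-\frac{LA_{k+1}}T\big(y-X_f(y)\big)\Big),\qquad k\leftarrow k+1 .
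$$
- **Correction step, if $y$ is rejected.** Bisect $[x,y]$, keeping one accepted and one rejected endpoint, until the length is at most $r/4$. With $y'$ the accepted endpoint, set
$$
z\leftarrow\Pi_D\Big(z-\frac T4\big(y'-X_0(y')\big)\Big).
$$

Return $\hat u=x_f^{j_0}(x)$.

---

Each estimator uses fresh randomness. We measure progress by
$$
\mathcal E=A_k\big(\Psi(x)-f^*\big)+\tfrac12\|z-u^*\|^2\ \ge 0 .
$$

**Lemma 5 (Descent inequalities).** Throughout the run, $\operatorname{dist}(x,\mathbf F)\le\delta$ and $\|x-u^*\|\le3D$. In particular, $x$ is accepted, so the bisection is well defined. Conditionally on the past:

1. a main step satisfies $\mathbb E\,\mathcal E^+\le\mathcal E+\frac{15}2LA_{k+1}\delta^2$;
2. a correction step satisfies $\mathbb E\,\mathcal E^+\le\mathcal E-2D^2/T$.

*Proof.* See Appendix A₂. ∎

**Theorem 1 (Complexity without $\mathbf C$-convexity).** Suppose Assumption 1 holds and $0<\varepsilon\le gD$. The method stops almost surely, and $\mathbb E\operatorname{err}(\hat u)\le\varepsilon$. With universal implied constants:

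1. the Jacobian version makes, in expectation,
$$
O\Big((T_1+T_2)\,\log T\,\log\frac{2\kappa\tau gD}\varepsilon\Big)\quad\text{calls};
$$
2. the product version makes, in expectation,
$$
O\Big(\kappa\tau\Big[\frac{gD}\varepsilon\sqrt{T_1}+T_2\Big]\log T\Big)\quad\text{calls}.
$$

For fixed problem constants, these bounds are $\tilde O(\varepsilon^{-1/2})$ and $\tilde O(\varepsilon^{-5/4})$.

*Proof.* We have $A_0\le1/L$ and $\Psi(u^0)-f^*\le LD^2/2$. Hence $\mathcal E\le D^2$ initially. Also $\sum_{k\le\bar k}A_k\le T^3/L$, so the errors in Lemma 5(1) sum to at most $7.5D^2$.

Sum the descent inequalities over the first $t$ passes of the loop, and let $t\to\infty$. Since $\mathcal E\ge0$, the expected number of correction steps is at most
$$
\frac{8.5D^2}{2D^2/T}\le5T .
$$
The method therefore stops almost surely. By Fatou's lemma, the final potential has expectation at most $8.5D^2$.

Since $\min\mathcal P_{f,x}\le\Psi(x)$ and $A_{\bar k}=T^2/L$,
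$$
\mathbb E\operatorname{err}(\hat u)\le\mathbb E[\Psi(x)-f^*]+\frac{L\delta^2}4\le\frac{9LD^2}{T^2}\le\varepsilon .
$$

Lemma 5 gives $\|y-x\|\le5D/T=5\delta\sqrt T\le r\sqrt T$. Each bisection thus takes $O(\log T)$ tests. Altogether the method uses an expected $O(T\log T)$ tests and estimators.

Finally, $j_0=O(\kappa\tau(T/T_2)^{3/2})$ and $T_1^2/T_2^{3/2}=gD/\varepsilon$. Using $T_1\ge1$, we obtain
$$
Tj_0=O\Big(\kappa\tau\Big[\frac{gD}\varepsilon\sqrt{T_1}+T_2\Big]\Big),\qquad j_0=O\Big(\frac{\kappa\tau gD}\varepsilon\Big).
$$
Both counts follow from Lemmas 2 and 3. ∎

## 4 Lower complexity bounds

In this section $J=0$ and $G$ is linear, so $B_G=0$. Define
$$
S=D\sqrt{\frac{\kappa gB}\varepsilon}+(\kappa BD)^{2/3}.
$$
Then $T_1+T_2$ is within a constant factor of $1+S$.

**Theorem 2 (Lower bounds for randomized methods).** There is a universal $c>0$ with the following property. Suppose
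$$
\kappa\tau\ge1/c,\qquad \varepsilon\le c\,gD,\qquad S\ge1/c .
$$
Consider a randomized method that achieves $\mathbb E\operatorname{err}\le\varepsilon$ on every problem, of any dimension, that has a linear objective and satisfies Assumption 1 with these constants. Its worst-case expected number of calls is at least

1. $cS$, if it uses Jacobian calls;
2. $c\,\kappa\tau S$, if it uses product calls.

**Corollary 1 (Optimality and the cost of losing $\mathbf C$-convexity).** For linear objectives and under the conditions of Theorem 2, the following hold up to logarithmic factors.

1. The optimal dimension-free number of Jacobian calls is of order $S$.
2. If $\varepsilon\ge gD(\kappa BD)^{-1/3}$, the optimal dimension-free number of product calls is of order $\kappa\tau(\kappa BD)^{2/3}$.
3. Fix $\tau,B,M,D>0$, and let $g=\varepsilon^{3/4}$ and $\kappa=M/(2g)$. As $\varepsilon\to0$, the optimal dimension-free number of product calls is of order $\varepsilon^{-5/4}$.

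*Proof.* Substitute into Theorems 1 and 2. In part 2, the condition on $\varepsilon$ gives $(gD/\varepsilon)\sqrt{T_1}=O((\kappa BD)^{2/3})$. ∎

For comparison, suppose that $\Theta$ is also $\mathbf C$-convex. Then $f+MV$ is convex, and the subgradient method needs $O((\kappa\tau gD/\varepsilon)^2)$ calls, however large $B$ is. So the term $(\kappa BD)^{2/3}$ is due to the description of $\mathbf F$. Moreover, the $O(1/\varepsilon)$ estimate for VAPP-M in [1] depends only on $\tau,B,M,D$. Part 3 excludes such an estimate for every method once $\mathbf C$-convexity is dropped.

### 4.1 A family of hard problems

The constraints below are convex pieces that are altered only where they are redundant. The alteration hides each piece until the previous one has been carried along a chain of linear equations.

Let $K\ge2$ be even, let $N\ge1$ be an integer, and let $\sigma\ge K^{-1/2}$. Put
$$
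\lambda=\min\{1,1/\sigma\},\qquad R=20K^{3/2},\qquad b_i=5(2K-i)\quad(1\le i\le K).
$$
Choose orthonormal $e_1,\dots,e_K\in\mathbf R^d$ and orthogonal $d\times d$ matrices $Q_1,\dots,Q_N$. Let $Q=Q_N\cdots Q_1$.

Fix a smooth $\beta:\mathbf R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\varrho(x)=\beta(\|x\|/R)\,x$, so that $\|\varrho(x)\|\le2R$.

The variable is $u=(x,w_1,\dots,w_{N-1},y,\zeta)$, where $\zeta\in\mathbf R$ and the other blocks lie in $\mathbf R^d$. Write $w_0=x/\sqrt N$ and $w_N=y/\sqrt N$. Define
$$
\xi_i=\langle e_i,\varrho(x)\rangle,\qquad \eta_i=\langle Qe_i,\varrho(y)\rangle,
$$
$$
\mu_1=\xi_1,\qquad \mu_i=\xi_i\big(1-\beta(\xi_i)\beta(\eta_{i-1})\big)\quad(i\ge2).
$$
For $i\ge2$, both $\mu_i$ and its gradient vanish when $|\xi_i|\le1$ and $|\eta_{i-1}|\le1$.

The objective is $f(u)=\zeta$. The constraint mapping and the cone are
$$
\Theta(u)=\Big((w_j-Q_jw_{j-1})_{j=1}^N,\ -(R,x),\ -\tfrac1N\big(\zeta,\lambda(b-\mu)\big)\Big),\qquad
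\mathbf C=\{0\}\times\mathcal K_2\times\mathcal K .
$$
Here $\mathcal K_2=\{(s,t):\|t\|\le s\}$ and $\mathcal K=\{(s,t):\|t\|_\infty\le\sigma\lambda s\}$. The starting point has $\zeta=10K/\sigma$ and all other blocks zero.

**Lemma 6 (Properties of the hard problems).** For a universal $c_0\ge28$, Assumption 1 holds with
$$
g=1,\qquad\tau=c_0,\qquad\kappa=c_0N,\qquad B=c_0\lambda/N,\qquad D=c_0K^{3/2}.
$$
If $\mu_i(u)=0$ for all $i>K/2$, then $\operatorname{err}(u)\ge5K/\sigma$.

*Proof.* See Appendix A₃. ∎

**Lemma 7 (Slow discovery of the constraints).** Draw the frame $(e_i)$ and the matrices $Q_j$ independently and uniformly, with $d$ sufficiently large in terms of $K$ and $N$. Put $H=K/2$ for Jacobian calls and $H=KN/2$ for product calls. For every method, with probability at least $0.9$, either it makes at least $H$ calls or its output satisfies $\mu_i=0$ for all $i>K/2$.

*Proof.* See Appendix A₄. ∎

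### 4.2 Proof of Theorem 2

Suppose a method has expected error at most $K/\sigma$ and expected cost at most $H/4$ on every problem in the family. By Markov's inequality and Lemma 6, the event in Lemma 7 has probability at most $1/4+1/5$. This is a contradiction. Accuracy $K/\sigma$ therefore costs more than $H/4$ calls.

Rescaling $u$, $f$ and $\Theta$ lets us match any prescribed $D$, $g$ and $\kappa$. It preserves the quantities
$$
\chi=\kappa\tau,\qquad\omega=\kappa BD,\qquad a=gD/\varepsilon .
$$
For the family above, at accuracy $K/\sigma$, they equal $c_0^2N$, $c_0^3\lambda K^{3/2}$ and $c_0\sigma\sqrt K$. It suffices to make these three numbers at most the prescribed $\chi$, $\omega$ and $a$.

Take $N=\lfloor\chi/c_0^2\rfloor$. Let $K$ be the largest even integer not exceeding $c_0^{-2}\max\{\omega^{2/3},\sqrt{a\omega}\}$.

- If $\omega\ge a^3$, take $\sigma=K^{-1/2}$. Then $c_0^3\lambda K^{3/2}\le\omega$ and $c_0\sigma\sqrt K=c_0\le a$.
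- If $\omega<a^3$, take $\sigma=a/(c_0\sqrt K)\ge1$. Then $c_0^3\lambda K^{3/2}=c_0^4K^2/a\le\omega$ and $c_0\sigma\sqrt K=a$.

Since $S=\sqrt{a\omega}+\omega^{2/3}$, a small enough $c$ ensures $K\ge2$, $N\ge1$, $K=\Omega(S)$ and $N=\Omega(\kappa\tau)$. ∎

## 5 Further issues concerning the assumptions

### 5.1 Verifying the error bound

Suppose $f$ is linear, $\Theta$ is $C^2$, and $\mathbf F$ is compact and convex. Assume Robinson's condition
$$
0\in\operatorname{int}\{\Theta(u)+\nabla\Theta(u)\mathbf R^n+\mathbf C\}\qquad\text{for all }u\in\mathbf F .
$$
Robinson's theorem [21] then gives a linear error bound near each feasible point.

Choose a ball whose interior contains $\mathbf F$. Append it as a redundant second-order cone constraint, and multiply the original $\Theta$ by a smooth, compactly supported cutoff equal to one on the ball. This preserves $\mathbf F$ and gives (H₂). Condition (H₄) holds near $\mathbf F$ by Robinson's theorem, far away by the ball constraint, and in between by compactness. Theorem 1 therefore applies to every such problem with a known feasible point.

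### 5.2 The feasible start cannot be omitted

Let $e$ be a uniformly random unit vector in $\mathbf R^n$. Let $\psi:\mathbf R\to[0,1]$ be smooth, zero on $(-\infty,1/4]$, and one on $[1/2,\infty)$. Take $\mathbf C=\{0\}$ and
$$
s(u)=\psi\big(\beta(\|u\|/2)\langle e,u\rangle\big),\qquad\Theta(u)=\big(u-s(u)e,\ 1-s(u)\big).
$$
Then $\mathbf F=\{e\}$, (H₂) holds with universal constants, and (H₄) holds with $\kappa=\sqrt2$.

By the spherical cap bound, a point chosen independently of $e$ has $s(u)\ne0$ with probability at most $\exp(-n/512)$. When $s(u)=0$, the reply does not involve $e$. Every point within $1/2$ of $e$ has $s(u)=1$. Finding such a point with constant probability therefore takes exponentially many calls.

### 5.3 What remains open

Our results do not cover the nonsmooth constraint terms allowed in [1]. Also, when all constants are fixed, including $\kappa$ and $g$, we do not know whether the exponent $5/4$ can be lowered to $1$.

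## 6 Appendix

### A₁: Proof of Lemma 2

Write $x=x_\phi(y)$ and $\mathcal P=\mathcal P_{\phi,y}$. The function $\phi+MV$ is $(g+\tau M)$-Lipschitz, and $g\le\tau M$. Hence
$$
\|x-y\|\le2\tau M/L .\tag{1}
$$
By strong convexity, the distance estimate follows from the gap estimate. We prove the latter.

*Product calls.* The smooth part of $\mathcal L(\cdot,q^i)$ is $L/2$-strongly convex and has a $3L/2$-Lipschitz gradient. Optimality of $w^{i+1}$ gives
$$
\begin{aligned}
\mathcal L(w^{i+1},q^i)-\mathcal L(x,q^i)\le{}&\tfrac{\alpha_i-L/2}2\|x-w^i\|^2-\tfrac{\alpha_i}2\|x-w^{i+1}\|^2\\
&-\tfrac{\alpha_i-3L/2}2\|w^{i+1}-w^i\|^2 .
\end{aligned}\tag{2}
$$
For $p\in\mathbf P$, the two projections and Young's inequality give
$$
\begin{aligned}
2\gamma_i\langle\Theta(w^{i+1}),p-p^{i+1}\rangle&\le\|p-p^i\|^2-\|p-p^{i+1}\|^2-\|p^{i+1}-p^i\|^2,\\
2\gamma_i\langle\Theta(w^i),p^{i+1}-q^i\rangle&\le\|p^{i+1}-p^i\|^2-\|p^{i+1}-q^i\|^2,\\
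2\gamma_i\langle\Theta(w^{i+1})-\Theta(w^i),p^{i+1}-q^i\rangle&\le\gamma_i^2\tau^2\|w^{i+1}-w^i\|^2+\|p^{i+1}-q^i\|^2 .
\end{aligned}
$$
The parameters satisfy
$$
\alpha_i\ge\tfrac{3L}2+\gamma_i\tau^2,\qquad\gamma_{i+1}(\alpha_{i+1}-L/2)=\gamma_i\alpha_i .
$$
Add half of the three dual inequalities to $\gamma_i$ times (2). This yields
$$
\gamma_i\big[\mathcal L(w^{i+1},p)-\mathcal L(x,q^i)\big]\le W_i-W_{i+1},
$$
where
$$
W_i=\tfrac12\gamma_i(\alpha_i-L/2)\|x-w^i\|^2+\tfrac12\|p-p^i\|^2 .
$$
By (1), $W_0\le49M^2/8$. Also $\sum_{i<j}\gamma_i\ge Lj^2/(16\tau^2)$ and $\mathcal L(x,q^i)\le\mathcal P(x)$. Sum over $i<j$, use convexity of $\mathcal L(\cdot,p)$, and maximize over $p$. The gap is at most $98\tau^2M^2/(Lj^2)$.

*Jacobian calls.* We have $|\ell_i(u)-\mathcal P(u)|\le\frac L4\|u-w^i\|^2$, and the subproblem is $3L/2$-strongly convex. Therefore
$$
\mathcal P(w^{i+1})+\tfrac{3L}4\|x-w^{i+1}\|^2\le\mathcal P(x)+\tfrac L2\|x-w^i\|^2 .
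$$
Thus $\|x-w^i\|^2\le(2/3)^i\|x-y\|^2$. By (1), the gap at $w^{i+1}$ is at most $2(2/3)^i\tau^2M^2/L$. For $i=\lceil5\ln j\rceil$ we have $(2/3)^i\le j^{-2}$. ∎

### A₂: Proof of Lemma 5

*Step 1. The invariants.* They hold initially, and only main steps change $x$. In a main step, Lemmas 1 and 4 show that $x_f(y)$ is the constrained proximal point. It is feasible, so $\operatorname{dist}(x^+,\mathbf F)\le\delta$.

The constrained proximal map is nonexpansive and fixes $u^*$. Since $\|z-u^*\|\le2D$ and $\delta\le D/T$,
$$
\|x^+-u^*\|\le(1-1/T)\,3D+2D/T+\delta\le3D .
$$

*Step 2. Main steps.* Put $h=\nabla\Psi(y)$ and $a=A_{k+1}-A_k=A_{k+1}/T$. Then $A_{k+1}y=A_kx+az$ and $a^2\le A_{k+1}/L$.

Smoothness of $\Psi$ and $\|x^+-(y-h/L)\|\le\delta$ give
$$
\Psi(x^+)\le\Psi(y)-\frac{\|h\|^2}{2L}+\frac{L\delta^2}2 .
$$
Convexity gives
$$
A_{k+1}\Psi(y)\le A_k\Psi(x)+af^*+a\langle h,z-u^*\rangle .
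$$
Lemma 3 and nonexpansiveness of $\Pi_D$ give
$$
\tfrac12\mathbb E\|z^+-u^*\|^2\le\tfrac12\|z-u^*\|^2-a\langle h,z-u^*\rangle+\tfrac{a^2}2\big(\|h\|^2+14L^2\delta^2\big).
$$
Multiply the first inequality by $A_{k+1}$ and add the other two. This proves assertion 1.

*Step 3. Correction steps.* Let $\bar y=x_0(y')$ and $\nu=y'-\bar y$. The point $y'$ is accepted and lies within $r/4$ of a rejected point. Hence $\bar y$ is its projection onto $\mathbf F$, and
$$
\|\nu\|\ge r-\delta-r/4\ge4\delta .
$$
Write $y'=(1-\theta)x+\theta z$ with $0<\theta\le1/T$. Since $\nu$ is normal to $\mathbf F$ at $\bar y$,
$$
\langle\nu,x-\bar y\rangle\le\|\nu\|\delta\le\tfrac14\|\nu\|^2,\qquad\langle\nu,u^*-\bar y\rangle\le0 .
$$
The identity $\|\nu\|^2=(1-\theta)\langle\nu,x-\bar y\rangle+\theta\langle\nu,z-\bar y\rangle$ now yields the deep cut
$$
\langle\nu,z-u^*\rangle\ge\langle\nu,z-\bar y\rangle\ge\tfrac34T\|\nu\|^2 .
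$$
The vector $y'-X_0(y')$ has mean $\nu$ and second moment at most $\|\nu\|^2+14\delta^2\le2\|\nu\|^2$. Therefore
$$
\mathbb E\,\mathcal E^+-\mathcal E\le-\tfrac3{16}T^2\|\nu\|^2+\tfrac1{16}T^2\|\nu\|^2\le-2T^2\delta^2=-\frac{2D^2}T .\qquad∎
$$

### A₃: Proof of Lemma 6

All implied constants in this proof are universal.

*Step 1. Smoothness.* Each $\mu_i$, as a function of $(\xi_i,\eta_{i-1})$, has bounded first and second derivatives. Different rows use disjoint variables. Hence $(\xi,\eta)\mapsto\mu$ has a bounded Lipschitz Jacobian, with constants independent of $K$. The same is true of $\varrho$, and both frames are orthonormal. The linear chain has norm at most $2$. This gives $\tau=O(1)$ and $B=O(\lambda/N)$.

*Step 2. Convexity.* Let $\mathcal V$ be the set on which the chain equations hold and $\|x\|\le R$. On $\mathcal V$,
$$
y=Qx,\qquad \eta_i=\xi_i=\langle e_i,x\rangle,\qquad\|(x,w_1,\dots,w_{N-1},y)\|\le\sqrt3\,\|x\| .
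$$
Put $t_i=|b_i-\xi_i|$ and $\tilde t_i=|b_i-\mu_i|$. If $t_i\ne\tilde t_i$ at a point of $\mathcal V$, then $i\ge2$ and $|\xi_i|,|\xi_{i-1}|<2$. Since $|\mu_j|\le|\xi_j|$ for all $j$, we then have
$$
\max\{t_i,\tilde t_i\}\le b_i+2<b_{i-1}-2\le\min\{t_{i-1},\tilde t_{i-1}\}.\tag{3}
$$
Such an index maximizes neither sequence. Thus $\max_it_i=\max_i\tilde t_i$, and
$$
\mathbf F=\{u\in\mathcal V:\ |b_i-\langle e_i,x\rangle|\le\sigma\zeta\ \text{ for all }i\}.
$$
This set is convex and contains the starting point.

The optimal value is $0$. It is attained at $x^*=\sum_ib_ie_i$, and $\|x^*\|\le R/2$. The initial distance is at most $10\sqrt3K^{3/2}+10K/\sigma\le28K^{3/2}$.

*Step 3. The error bound.* Given $u$, keep $x$ and $\zeta$ and solve the chain equations. By Cauchy–Schwarz, each $w_j$ moves by at most $\sqrt N\,V(u)$, and $y$ moves by at most $NV(u)$. Next project $x$ onto the ball of radius $R$, updating the chain with it. This produces $u'\in\mathcal V$ with $\|u-u'\|=O(NV(u))$.

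At $u'$, let $\rho$ be the distance from $(\zeta,\lambda(b-\mu))$ to $\mathcal K$. Step 1 gives $\rho=O(NV(u))$. Let $s\ge0$ be the first coordinate of the nearest point of $\mathcal K$. Then
$$
|s-\zeta|\le\rho,\qquad\big\|\big((\tilde t_i-\sigma s)_+\big)_i\big\|\le\rho/\lambda .\tag{4}
$$

If $\sigma\ge1$, replacing $\zeta$ by $s+\rho$ gives a feasible point within $2\rho$ of $u'$.

If $\sigma<1$, then $\lambda=1$. By (3), each $t_i$ either equals $\tilde t_i$ or is at most $\tilde t_{i-1}$. Hence $\|((t_i-\sigma s)_+)_i\|\le\sqrt2\rho$. Set $\zeta=s$ and move each coordinate $\langle e_i,x\rangle$ toward $b_i$ by $(t_i-\sigma s)_+$. The new $x$ satisfies the $K$ inequalities defining $\mathbf F$ and has norm at most $R+\sqrt2\rho$. Since $\|x^*\|\le R/2$, a further move toward $x^*$ of length at most $3\sqrt2\rho$ returns it to the ball and preserves those inequalities. Updating the chain gives a feasible point within $O(\rho)$ of $u'$.

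In both cases (H₄) holds with $\kappa=O(N)$.

*Step 4. The error at an uninformed point.* Suppose $\mu_i(u)=0$ for all $i>K/2$. Define $\rho$ and $s$ at $u$ as in Step 3. Then $\rho\le NV(u)$, and (4) still holds. For $K/2$ indices we have $\tilde t_i=b_i\ge5K$, so
$$
(5K-\sigma s)\sqrt{K/2}\le\rho/\lambda .
$$
Since $\sigma\lambda\sqrt K\ge1$, this gives $\zeta\ge s-\rho\ge5K/\sigma-3\rho$. As $M=2c_0N\ge3N$, we conclude that $\operatorname{err}(u)\ge5K/\sigma$. ∎

### A₄: Proof of Lemma 7

Fix the random seed of the method. Treat its output as one more query, and repeat that query after it stops. We first run the method against a truncated oracle. We then show that, with probability at least $0.9$, the truncated and true replies agree.

*Jacobian calls.* Condition on all $Q_j$. At call $t$, the truncated oracle replaces $\mu_i$ by zero for all $i>t$. The first $k$ queries then depend only on $e_1,\dots,e_{k-1}$.

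Given those vectors, $e_k$ is uniform on the unit sphere of their orthogonal complement. Consider its projection onto the span of the vectors $x$ and $Q^\top y$ from the first $k$ queries. This projection has mean square at most $2K/(d-K)$.

For large $d$, all $K$ projections have norm at most $1/(2R)$ with probability at least $0.9$. On this event, $|\xi_i|\le1$ and $|\eta_{i-1}|\le1$ at call $t$ for all $i>t$. The truncated replies are then correct. An output made after fewer than $K/2$ calls has the asserted property.

*Product calls.* Put $t_k=(k-1)N$, $e_{k,0}=e_k$ and $e_{k,j}=Q_je_{k,j-1}$. We give the method extra information:

- $e_k$, just before call $t_k+1$;
- $e_{k,j}$, just after call $t_k+j$, for $1\le j\le N$.

In calls $t_k+1,\dots,t_k+N$, the truncated oracle replaces $\mu_i$ by zero for all $i>k$. Its nonlinear rows use only vectors that have already been disclosed. Each call needs three products with each $Q_j$ or its transpose. We count the disclosure of $e_{k,j}$ as one more product with $Q_j$ in call $t_k+j$.

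Let $E_j^t$ be the span of the inputs to $Q_j$ and the outputs of $Q_j^\top$ in the first $t$ calls. Let $E_{N+1}^t$ be the span of the $y$-blocks of the first $t$ query points. For $t\le KN$, these spaces have dimension at most $d_0=4KN$.

Define $\alpha_{k,j}$ as the norm of the projection of $e_{k,j}$ onto $E_{j+1}^{t_k+j}$. Put $\vartheta=\sqrt{d_0/(d-d_0)}$. We claim that
$$
\big(\mathbb E\,\alpha_{k,j}^2\big)^{1/2}\le(j+1)\vartheta\qquad(0\le j\le N).\tag{5}
$$

For $j=0$, the space $E_1^{t_k}$ is determined by the matrices and by $e_1,\dots,e_{k-1}$. Conditional uniformity of $e_k$ gives (5).

For $j\ge1$, condition on the frame, on all matrices except $Q_j$, and on the first $t_k+j-1$ calls. This determines $e_{k,j-1}$, the next query, and the space $E_{j+1}^{t_k+j}$. It also determines $Q_j$ on $E=E_j^{t_k+j-1}$. By invariance of Haar measure, applied to one product at a time, $Q_j$ remains a uniformly random isometry from $E^\perp$ to $(Q_jE)^\perp$.

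Consequently, $e_{k,j}$ is the sum of two vectors. The first has norm $\alpha_{k,j-1}$. The second has norm at most one and is uniformly directed in a space of dimension at least $d-d_0$. Its projection onto $E_{j+1}^{t_k+j}$ has mean square at most $\vartheta^2$. The triangle inequality proves (5) by induction.

For large $d$, Markov's inequality gives $\alpha_{k,0},\alpha_{k,N}\le1/(2R)$ for all $k$, with probability at least $0.9$. Consider a call $t\le t_k+N$ and an index $i>k$. The query satisfies $x\in E_1^{t_i}$ and $y\in E_{N+1}^{t_{i-1}+N}$. Since $\varrho$ is radial and bounded by $2R$, we obtain $|\xi_i|\le1$ and $|\eta_{i-1}|\le1$.

On this event the truncated and true runs coincide. An output made after fewer than $KN/2$ calls satisfies $\mu_i=0$ for all $i>K/2$. ∎
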